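# Logarithmic minimax laws for rare events in fermionic Gaussian states

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the worst-case number of copies needed to estimate, with relative accuracy, the probability of a measurement outcome in an unknown fermionic Gaussian state. The outcome and the number of modes are arbitrary. The normal-mode occupations of the state are at least $a\in(0,1/4]$, and the probability is at least $p\le a^2$. With collective measurements on $N$ copies, the minimax squared relative risk has order
$$\min\Big\{1,\ \frac{\log(1/p)}{Na^2\log(1/a)}\Big\},$$
with universal constants. For positive $n$-body observables with $n\ge2$, the worst-case order is $\min\{1,n/(Na^2)\}$, however small the expectation is. One unbiased orthogonal-copy average underlies both upper bounds. Its variance is controlled by a dimension-free level inequality in which even fermionic polynomials behave as if they had half their degree.

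Joint measurement is essential. For fixed $a$ and $p\to0$, adaptive single-copy protocols need $p^{-1+o(1)}$ copies in the worst case, the exponent of direct counting. Protocols that measure $r=o(\log(1/p)/\log\log(1/p))$ copies at a time need more than $p^{-1/(40r)}$. The results concern copy counts, not circuit size.

**Keywords.** Fermionic Gaussian states; rare events; minimax estimation; relative loss; collective measurements.

**MSC 2020.** 62C20, 81P50, 81V74.

## 1 Introduction

Large fluctuations of particle number, high-order coincidences and overlaps with prescribed many-body states are expectations of positive operators. They are often exponentially small. Counting occurrences of an outcome of probability $p$ takes order $1/p$ copies. A Gaussian state on $m$ modes has only $O(m^2)$ parameters, but learning them all has a cost that grows with $m$. We ask whether Gaussianity allows relative accuracy without paying either price.

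Our target is
$$F=\operatorname{Tr}\varrho A,$$
where $A\ge0$ is known and the Gaussian state $\varrho$ is unknown. Schubr [12] solved this problem for the factorial moments $A=(b^\dagger)^nb^n$ of one centered bosonic mode with mean occupation at least $a$. For $n\ge2$ the budget is of order $(1+a^{-1})^2n^2$, and heterodyne detection matches the order of the best collective measurement. That leaves open whether such a law can hold for all positive observables in any dimension, and whether joint measurement can change it substantially.

We answer both questions for fermions whose normal-mode occupations are at least $a$. If $A$ is $n$-body, or if $F\ge a^n\|A\|$, the relative risk is at most a constant multiple of
$$x=\frac{n}{a^2N}.\tag{1}$$
No other property of $A$ enters, and for $n\ge2$ and $a\le1/4$ the order is optimal. At a fixed floor, every event of probability $p$ therefore costs $O(\log(1/p))$ copies. Every positive observable on $m$ modes costs $O(m)$ copies.

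In the worst case, single-copy measurements lose almost all of this gain. We construct events for which every adaptive single-copy protocol needs $p^{-1+o(1)}$ copies. A polylogarithmic budget for all events requires joint measurement of at least order $\log(1/p)/\log\log(1/p)$ copies, and blocks of order $\log(1/p)$ are enough.

**Prior work and increment.** The estimator is the fermionic version of the orthogonal-copy average of [12, 13]. We also take from [12] the plan of bounding its Wick variance relative to the target. The coefficientwise majorant used there is specific to one mode and one family of observables.

Collective tomography of fermionic Gaussian states takes $\Theta(m^2)$ copies at constant accuracy [3]. That guarantee controls additive errors. Rubin proved that single-copy measurements lose a factor $m$ in tomography [10] and a factor $\sqrt m$ in mixedness testing [11]. Exponential separations are known for estimating many observables at once [2], including fermionic ones [6]. The separation proved here concerns one known observable of a Gaussian state, and its single-copy exponent is sharp.

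Deriving level inequalities from moment bounds is classical [9, §9.5], and Klartag and Regev [7] used such inequalities to average small sets over random subspaces. Carlen–Lieb hypercontractivity [1] gives growth $\ell^{k}$ for the tracial $L^\ell$ norm of a fermionic polynomial of degree $2k$. A linear budget needs growth $\ell^{k/2}$, and it needs it in non-tracial states. We obtain this from a two-copy rotation. Leone and Bittel used the same device for a Majorana generating inequality that depends on the number of modes; see [11, §2.6 and Lemma E.2]. Our version depends on particle number instead. It is related to the Hilbert–Schmidt estimates of Christiansen [4] and Visconti [15], but covers terms that change particle number and has explicit dependence on degree. Hiding a label by concentration and random choice, as in Section 6, goes back to information locking [5].

## 2 Model and principal results

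Let $\gamma_1,\dots,\gamma_{2m}$ be Majorana operators, with $\{\gamma_i,\gamma_l\}=2\delta_{il}$. A state is Gaussian if
$$\varrho=\prod_{j=1}^m\big[(1-\nu_j)b_jb_j^\dagger+\nu_jb_j^\dagger b_j\big],\qquad 0\le\nu_j\le\tfrac12,$$
for canonical annihilators $b_j$ that are linear in the $\gamma_l$. Both the $b_j$ and the $\nu_j$ are unknown, and pairing is allowed. Write $\mathcal G_m(a)$ for the states with every $\nu_j\ge a$. These are the Gibbs states of quadratic Hamiltonians whose quasiparticle energies, in units of temperature, are at most $\log((1-a)/a)$.

Observables are taken to be even, that is, to commute with parity. This loses nothing, because passing to the even part preserves $F$ and positivity and does not increase norm or degree. An observable is *$n$-body* if it is a polynomial of degree at most $2n$ in the $\gamma_l$.

An *$r$-block protocol* applies arbitrary POVMs to successive groups of at most $r$ fresh copies. Each POVM may depend on all earlier outcomes, and only classical information passes between groups. The protocol ends with a real decision $Y$, which may be biased. Define
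$$R_r(N,p,a)=\sup_{m,\ 0\le A\le\mathbb 1}\ \inf_{\text{protocols}}\ \sup_{\varrho\in\mathcal G_m(a),\,F\ge p}\mathbb E\Big(\frac YF-1\Big)^2,\tag{2}$$
where the protocols are $r$-block and use $N$ copies in total. The collective risk is $R_Q=R_N$. Let $R_Q^{\rm body}(N,n,a)$ be the collective risk when $A$ ranges over nonzero positive $n$-body observables and no floor on $F$ is imposed. The decision $Y=0$ bounds all these risks by one.

**Theorem 2.1 (Global variance bound).** *Let $0<a\le1/2$, let $\varrho\in\mathcal G_m(a)$, and let $A\ge0$ be even and nonzero. Let $n\ge1$ be an integer such that*
$$A\text{ is }n\text{-body}\qquad\text{or}\qquad F\ge a^n\|A\|.\tag{3}$$
*The observable $T_A$ of Section 3 depends only on $A$ and $N$, and is unbiased for $F$. If $N\ge4000n/a^2$, then*
$$\frac{\operatorname{Var}T_A}{F^2}\le\frac{4000\,n}{a^2N}.\tag{4}$$

Every observable on $m$ modes is $m$-body. Hence, for $\eta\le1$, any $N\ge4000m/(a\eta)^2$ gives relative mean-squared error at most $\eta^2$ for every nonzero positive $A$.

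**Theorem 2.2 (Uniform copy laws).** *For $a,p\in(0,1/4]$ put*
$$\kappa=\begin{cases}1/p,&p\ge a^2,\\[2pt]\dfrac{\log(1/p)}{2a^2\log(1/a)},&p\le a^2.\end{cases}$$
*Then, for all $N\ge1$,*
$$\tfrac1{9600}\min(1,\kappa/N)\le R_Q(N,p,a)\le\min(1,12000\,\kappa/N).\tag{5}$$
*For every $n\ge2$, with $x$ as in (1),*
$$\tfrac1{14400}\min(1,x)\le R_Q^{\rm body}(N,n,a)\le\min(1,4000x).\tag{6}$$

The first branch of $\kappa$ shows that the occupation floor cannot be removed.

**Theorem 2.3 (Collapse for small blocks).** *Fix $a\in(0,1/2)$, let $p\to0$, and put $D=\log(1/p)$.*

*(i) For each fixed $\delta\in(0,1)$, if $N\le p^{-1+\delta}$ then $R_1(N,p,a)\to1$. Conversely, $R_1(N,p,a)\le1/(Np)$ always.*

*(ii) If $r=o(D/\log D)$ and $N\le p^{-1/(40r)}$, then $R_r(N,p,a)\to1$.*

*Both limits hold already for events on at most $p^{-2}$ modes.*

Sections 3 and 4 prove Theorem 2.1. Section 5 proves Theorem 2.2, and Section 6 proves Theorem 2.3.

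## 3 A fermionic orthogonal-copy average

### 3.1 The observable and its Wick variance

Use the Jordan–Wigner convention in which the Majoranas $\gamma_l^{(i)}$ of different copies anticommute. Even operators of one copy then act as ordinary tensor factors. For $v\in S^{N-1}$, the operators $\gamma_l(v)=\sum_iv_i\gamma_l^{(i)}$ obey the one-copy relations. Substituting them for the $\gamma_l$ defines a $*$-homomorphism $X\mapsto X(v)$. Set
$$T_A=\int_{S^{N-1}}A(v)\,dv,$$
with the uniform probability measure. This is a positive matrix, and the estimator is the outcome of its spectral measurement.

For the analysis, fix $\varrho\in\mathcal G_m(a)$ and write $\langle\cdot\rangle$ for expectation in $\varrho$ or $\varrho^{\otimes N}$. Rescale the normal modes:
$$\lambda_j=\sqrt{a/\nu_j}\le1,\qquad\phi_{2j-1}=\sqrt{\lambda_j}\,b_j^\dagger,\qquad\phi_{2j}=\sqrt{\lambda_j}\,b_j.$$
For $K\subseteq\{1,\dots,2m\}$, the Wick monomial $w_K$ is a product over increasing $j$. Its $j$th factor is
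$$1,\qquad\phi_{2j-1},\qquad\phi_{2j},\qquad\text{or}\qquad\phi_{2j-1}\phi_{2j}-\lambda_j\nu_j,$$
according to $K\cap\{2j-1,2j\}$. The $w_K$ form a basis of the one-copy algebra. If a bar denotes the exchange $2j-1\leftrightarrow2j$ for all $j$, then $w_K^\dagger=\pm w_{\bar K}$.

With $s=v\cdot v'$ we have
$$\langle w_K(v)^\dagger w_{K'}(v')\rangle=\delta_{KK'}\,s^{|K|}\prod_{2j-1\in K}\lambda_j(1-\nu_j)\prod_{2j\in K}\lambda_j\nu_j.\tag{7}$$
Indeed, $\varrho^{\otimes N}$ is a product over $j$ of even states, so it suffices to check one $j$. There $\langle b(v)^\dagger b(v')\rangle=s\nu$ and $\langle b(v)b(v')^\dagger\rangle=s(1-\nu)$. By Wick's rule the two number operators have covariance $s^2\nu(1-\nu)$. The off-diagonal terms vanish by centering or by conservation of particle number.

Taking $K=\emptyset$ in (7) gives $\langle T_A\rangle=F$. Define
$$U_K=\frac{|\langle w_K^\dagger A\rangle|^2}{F^2\langle w_K^\dagger w_K\rangle},\qquad U_k=\sum_{|K|=2k}U_K.$$
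Expand $A$ in the orthogonal basis $w_K$; only even $|K|$ occur. Then (7) gives
$$\frac{\operatorname{Var}T_A}{F^2}=\sum_{k\ge1}\mu_kU_k,\qquad\mu_k=\mathbb E\,s^{2k}=\frac{(2k-1)!!}{N(N+2)\cdots(N+2k-2)}.\tag{8}$$
The $\mu_k$ are nonincreasing, and $\mu_k\le(k/N)^k$. Parseval's identity and $A^2\le\|A\|A$ give
$$\sum_{k\ge0}U_k=\frac{\langle A^2\rangle}{F^2}\le\frac{\|A\|}F.\tag{9}$$

### 3.2 The tilted state

Because $A\ge0$, the operator $\sigma=\varrho^{1/2}A\varrho^{1/2}/F$ is an even density matrix. Put
$$V_K=|\operatorname{Tr}\sigma w_K|^2=V_{\bar K},\qquad V_k=\sum_{|K|=2k}V_K.$$

**Lemma 3.1.** *For every $k\ge0$, $\;a^{-k}V_k\le U_k\le a^{-2k}V_k$.*

*Proof.* Cyclicity of the trace gives $\langle w_K^\dagger A\rangle=F\operatorname{Tr}(\sigma\varrho^{1/2}w_K^\dagger\varrho^{-1/2})$. This conjugation multiplies $b_j$ by $\sqrt{(1-\nu_j)/\nu_j}$ and $b_j^\dagger$ by the reciprocal. Dividing by the norm in (7), we get
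$$U_K=V_K\prod_{2j-1\in K}\frac1{\lambda_j\nu_j}\prod_{2j\in K}\frac1{\lambda_j(1-\nu_j)}.$$
Each factor is at most $(a\nu_j)^{-1/2}\le1/a$, which proves the upper bound. In $\sqrt{U_KU_{\bar K}}$, each index of $K$ contributes the factor $(a(1-\nu_j))^{-1/2}\ge a^{-1/2}$. Thus $(U_K+U_{\bar K})/2\ge a^{-|K|/2}V_K$. Summing over $|K|=2k$ proves the lower bound. □

## 4 A half-degree level inequality

### 4.1 A two-copy rotation

Let $\Lambda=\bigoplus_u\Lambda^u$ be the exterior algebra of $\mathbb C^{2m}$, with orthonormal basis $e_K$ and annihilators $c_i$. For $I=\{i_1<\dots<i_l\}$, write $c_I^\dagger=c_{i_1}^\dagger\cdots c_{i_l}^\dagger$ and let $c_I$ be its adjoint.

**Lemma 4.1.** *For unit vectors $\xi\in\Lambda^u$, $\eta\in\Lambda^v$ and every $s>0$,*
$$\sum_{I,J}s^{|I|+|J|}\,|\langle\eta,c_I^\dagger c_J\xi\rangle|^2\le(1+s^2)^{(u+v)/2}.\tag{10}$$

*Proof.* Adjoin a primed copy of $\mathbb C^{2m}$, and define $ge_i=e_i+se_i'$ and $ge_i'=e_i'-se_i$. This map is $\sqrt{1+s^2}$ times a unitary. The induced map $\Lambda g$ therefore has norm $(1+s^2)^{(u+v)/2}$ in degree $u+v$.

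Multilinear expansion writes $\Lambda g$ as a normal-ordered product:
$$\begin{aligned}\Lambda g&={:}\prod_i(1-sc_i^\dagger c_i')\prod_j(1+sc_j'^\dagger c_j){:}\\
&=\sum_{I,J}(-1)^{|I|}s^{|I|+|J|}\,c_I^\dagger c_J'^\dagger c_Jc_I'
=\sum_{I,J}(-s)^{|I|+|J|}\,(c_I^\dagger c_J)(c_J'^\dagger c_I').\end{aligned}$$
The last step exchanges $c_J'^\dagger$ and $c_J$, at the cost of $(-1)^{|J|}$.

Take the matrix element from $\xi\wedge\eta'$ to $\eta\wedge\xi'$. The $(I,J)$ term equals
$$(-1)^{(u+1)(|I|+|J|)}s^{|I|+|J|}\langle\eta,c_I^\dagger c_J\xi\rangle\langle\xi,c_J^\dagger c_I\eta\rangle.$$
The two inner products are complex conjugates. They vanish unless $|I|-|J|=v-u$, so all surviving terms have the same sign. The left side of (10) is thus the modulus of a matrix element of $\Lambda g$ between unit vectors of degree $u+v$. □

For bosons the exchange produces no sign. The corresponding map $g$ is then symmetric and has norm $1+s$. The gain below comes from replacing this norm by $\sqrt{1+s^2}$.

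### 4.2 Powers of a Wick polynomial

For $X=\sum_Kx_Kw_K$, write $\|X\|_w^2=\sum_K|x_K|^2$.

**Lemma 4.2.** *If $Q=\sum_{|K|=2k}q_Kw_K$ with $k\ge1$, then for every integer $\ell\ge1$,*
$$\|Q^\ell\|_w^2\le(24e\ell)^{k\ell}\,\|Q\|_w^{2\ell}.$$

*Proof.* We use Chevalley's representation of a Clifford algebra on the exterior algebra. The operators
$$\Phi_{2j-1}=c_{2j-1}^\dagger+\lambda_j\nu_jc_{2j},\qquad\Phi_{2j}=c_{2j}^\dagger+\lambda_j(1-\nu_j)c_{2j-1}$$
have the same anticommutators as the $\phi_i$. Hence $\phi_i\mapsto\Phi_i$ extends to an algebra homomorphism $\pi$, which need not preserve adjoints.

Subtracting $\lambda_j\nu_j$ puts $\Phi_{2j-1}\Phi_{2j}$ in normal order, and different $j$ involve disjoint indices. So $\pi(w_K)$ is the normal-ordered product of the $\Phi_i$ with $i\in K$. In particular $\pi(w_K)e_\emptyset=e_K$, and $\|X\|_w=\|\pi(X)e_\emptyset\|$ for all $X$.

The expansion of $\pi(w_K)$ has one term $c_I^\dagger c_J$ for each $I\subseteq K$, with $J=\overline{K\setminus I}$ and a coefficient of modulus at most one. The pair $(I,J)$ determines $K$. Therefore $\pi(Q)=\sum_{i=0}^{2k}Q_i$, where
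$$Q_i=\sum_{|I|=i,\ |J|=2k-i}M_{IJ}\,c_I^\dagger c_J,\qquad\sum_{|I|=i,\ |J|=2k-i}|M_{IJ}|^2\le\binom{2k}i\|Q\|_w^2.$$

Let $u\le2k(\ell-1)$. The operator $Q_i$ maps $\Lambda^u$ to $\Lambda^v$ with $v=u+2i-2k$, so $(u+v)/2\le2k\ell$. Apply Cauchy–Schwarz and then (10) with $s^2=1/(2\ell)$:
$$\|Q_i|_{\Lambda^u}\|^2\le\binom{2k}i\|Q\|_w^2\,s^{-2k}(1+s^2)^{2k\ell}\le\binom{2k}i(2e\ell)^k\|Q\|_w^2.$$
Since $Q_i$ shifts degree by a fixed amount, the same bound holds on the direct sum of these $\Lambda^u$. Also
$$\Big(\sum_i\binom{2k}i^{1/2}\Big)^2\le(2k+1)4^k\le12^k.$$
Thus $\pi(Q)$ has squared norm at most $(24e\ell)^k\|Q\|_w^2$ on degrees up to $2k(\ell-1)$. Applying it $\ell$ times to $e_\emptyset$ proves the lemma. □

### 4.3 Self-bounding and the global variance

**Proposition 4.3.** *Under (3), $\;V_k\le(1980\,n/k)^k$ for $1\le k\le n$.*

*Proof.* We first record that
$$\sum_{k>n}U_k\le a^{-n},\qquad\sum_{k>n}V_k\le1.\tag{11}$$
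If $A$ is $n$-body, it lies in the span of the $w_K$ with $|K|\le2n$, and the first sum vanishes. Otherwise the first bound is (9). In both cases Lemma 3.1 gives the second.

Put $Z=\sum_{k\ge0}V_k$. This is a finite sum, and $Z\ge V_0=1$. Since $\sigma$ is even, Cauchy–Schwarz gives $|\operatorname{Tr}\sigma X|\le Z^{1/2}\|X\|_w$ for every $X$. Take
$$Q=\sum_{|K|=2k}\operatorname{Tr}(\sigma w_K^\dagger)\,w_K.$$
It is Hermitian because $w_K^\dagger=\pm w_{\bar K}$, and $\operatorname{Tr}\sigma Q=\|Q\|_w^2=V_k$. For even $\ell\ge2$, Jensen's inequality and Lemma 4.2 give
$$V_k^\ell\le\operatorname{Tr}\sigma Q^\ell\le Z^{1/2}(24e\ell)^{k\ell/2}V_k^{\ell/2}.$$
Hence
$$V_k\le Z^{1/\ell}(24e\ell)^k.\tag{12}$$

We now use (12) to bound $Z$ itself. Write $Z=e^{tn}$ with $t\ge0$. For $1\le k\le n$, choose an even $\ell\ge2$ in the interval $[tn/k,\,tn/k+2]$. Since $24e^2<180$, (12) gives
$$V_k\le(yn/k)^k,\qquad y=180(t+2).\tag{13}$$
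The inequality $(n/k)^k\le e^{n-k}$ shows that each of these terms is at most $y^n$. Together with (11),
$$e^{tn}=Z\le2+ny^n\le(2y)^n.$$
Thus $e^t\le360(t+2)$, which forces $t\le9$. So $y\le1980$ in (13). □

To prove Theorem 2.1, suppose that $x=n/(a^2N)\le1/4000$, and split (8) at $k=n$. Use Lemma 3.1 and Proposition 4.3 for the low levels and (11) for the rest:
$$\frac{\operatorname{Var}T_A}{F^2}\le\sum_{k=1}^n(1980x)^k+\Big(\frac n{aN}\Big)^n\le3960x+x.$$
This proves (4).

## 5 Paired alternatives and the copy laws

We use the two-point bound [12, (19)]. For data laws $P_0,P_1$ with targets $0<f_0<f_1$, the larger of the two relative risks of any decision is at least
$$\Big(\frac{f_1-f_0}{f_1+f_0}\Big)^2\big(1-\mathrm{TV}(P_0,P_1)\big).\tag{14}$$
To see this, note that the minimum over $y$ of $\sum_i\frac{f_i}{f_0+f_1}(y/f_i-1)^2$ is the first factor, and integrate against $\min(dP_0,dP_1)$.

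Start with two independent modes of occupation $a\le1/4$. Apply the Gaussian unitary $\exp\{\theta(b_1^\dagger b_2^\dagger-b_2b_1)\}$, which rotates the span of $|00\rangle,|11\rangle$ by $\theta$ and fixes its complement. The resulting state lies in $\mathcal G_2(a)$. Both modes are occupied with probability
$$f(\theta)=a^2+(1-2a)\sin^2\theta.$$
Take $j$ such pairs, and let $A$ be the event that all $2j$ modes are occupied. It is $2j$-body, and $F=f(\theta)^j$.

Fix $q\in[a^2,1/4]$. Choose $\theta_0\in(0,\pi/4]$ with $\sin^2\theta_0=2q$, so that $q\le f(\theta_0)\le3q$. Compare $\theta_0$ with $\theta_0+h$, where
$$h=\tfrac14\min\{\sqrt q/j,\ (Nj)^{-1/2}\}\le\tfrac18.$$
On this interval $\cos\theta\ge1/2$, so $f'\ge\sqrt{2q}/2$. The ratio of the two targets is therefore at least $1+\alpha$, with
$$\alpha=\frac{jh}{5\sqrt q}=\frac1{20}\min\Big\{1,\sqrt{\frac j{Nq}}\Big\}.$$

Rotating a fixed purification of one pair through the two angles gives vectors with overlap at least $\cos h$. The $N$-copy trace distance is thus at most $(1-\cos^{2Nj}h)^{1/2}\le h\sqrt{Nj}\le1/4$. By (14), every collective measurement has risk at least
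$$\frac34\Big(\frac\alpha3\Big)^2=\frac1{4800}\min\Big\{1,\frac j{Nq}\Big\}.\tag{15}$$
Both targets are at least $q^j$. Three choices of $(q,j)$ now prove Theorem 2.2.

If $p\ge a^2$, take $q=p$ and $j=1$ for the lower bound. For the upper bound, (8) and (9) give $\operatorname{Var}T_A/F^2\le\mu_1/p=1/(Np)$.

If $p\le a^2$, write $p=a^{2t}$ with $t\ge1$, so that $\kappa=t/a^2$. Take $q=a^2$ and $j=\lfloor t\rfloor\ge t/2$ for the lower bound. For the upper bound, apply Theorem 2.1 with $n=\lceil2t\rceil\le3t$, and use $Y=0$ when its condition on $N$ fails.

For (6), take $q=a^2$ and $j=\lfloor n/2\rfloor\ge n/3$. The upper bound again follows from Theorem 2.1 or from $Y=0$.

## 6 Collapse for small blocks

We first build a family of Gaussian states that no measurement on $r$ copies separates well from the maximally mixed state. We then select a finite subfamily that keeps this property, yet is small enough to be detected by one rare event.

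### 6.1 A hidden family

Let $t\ge2$ and $r\ge1$ be integers, and let $\theta,z>0$, with
$$r\le t^2,\qquad\sqrt r\,\theta\le t,\qquad z\le t.\tag{16}$$
Put
$$k=t^4,\qquad\epsilon=\theta/t^2\le1/t,\qquad\zeta=e^{-z^2/2}.$$
Let $M$ be the least odd integer with $M\ge1+8k/\zeta^2$. Take $k$ sites, each with Majoranas $\gamma_{j,0},\dots,\gamma_{j,M}$. The number of modes is
$$m=k(M+1)/2\le5t^8e^{z^2}.\tag{17}$$
For $u=(u_1,\dots,u_k)\in(S^{M-1})^k$, define
$$P_j(u_j)=i\gamma_{j,0}\sum_{l=1}^Mu_{j,l}\gamma_{j,l},\qquad\varrho_u=2^{-m}\prod_{j=1}^k\big(\mathbb 1+\epsilon P_j(u_j)\big).$$
The $P_j(u_j)$ are commuting Hermitian involutions. They are independent signs of mean $\epsilon$ under $\varrho_u$, and of mean zero under $\varrho_0=2^{-m}\mathbb 1$. All these states lie in $\mathcal G_m((1-\epsilon)/2)$.

On $r$ copies, let $d=2^{rm}$, let $\tau=d^{-1}\operatorname{Tr}$, and put $L_u=d\,\varrho_u^{\otimes r}$. Every POVM can be written as $d\,\omega_y\,\mu(dy)$, where the $\omega_y$ are density matrices and $\mu$ is the outcome law under $\varrho_0$. Write $\omega(X)=\operatorname{Tr}\omega X$. Then $\int\omega_y(X)\,d\mu=\tau(X)$, and the likelihood ratio of $\varrho_u$ against $\varrho_0$ is $\omega_y(L_u)$.

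**Lemma 6.1.** *For uniformly random $u$ and every POVM on $r$ copies,*
$$\mathbb E_u\int|\omega_y(L_u)-1|\,d\mu\le2\zeta.$$

*Proof.* Fix a density matrix $\omega$ and put $g(u)=\omega(L_u)$. Differentiate $L_u$ in $u_j$ along a unit vector $e$. This gives $r$ terms. Each is $\epsilon P_j(e)$ on one copy, multiplied by the remaining factors of $L_u$. Those factors are positive and commute with it, and their product is at most $L_u/(1-\epsilon)$. Each term therefore lies between $-2\epsilon L_u$ and $2\epsilon L_u$, and $|\nabla_{u_j}g|\le2r\epsilon g$.

The product of spheres has spectral gap $M-1$, and $kr^2\epsilon^2=r^2\theta^2\le k$. The Poincaré inequality gives
$$\operatorname{Var}g\le\frac{4kr^2\epsilon^2}{M-1}\,\mathbb Eg^2\le\frac{\zeta^2}2\,\mathbb Eg^2.$$
It follows that $\operatorname{Var}g\le\zeta^2(\mathbb Eg)^2$. With $\bar L=\mathbb E_uL_u$, integration over outcomes yields
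$$\mathbb E_u\int|\omega_y(L_u)-\omega_y(\bar L)|\,d\mu\le\zeta\,\tau(\bar L)=\zeta.$$

It remains to compare $\bar L$ with the identity. The sphere moments in (8) show that $\mathbb Ee^{s\,u_j\cdot u_j'}\le e^{s^2/(2M)}$ for independent uniform $u,u'$. Since $kr^2\epsilon^4\le1$,
$$\tau(\bar L^2)=\mathbb E\prod_j(1+\epsilon^2u_j\cdot u_j')^r\le e^{1/(2M)}\le1+\zeta^2.$$
Thus $\int|\omega_y(\bar L)-1|\,d\mu\le\tau|\bar L-\mathbb 1|\le\zeta$. Adding the two estimates proves the lemma. □

### 6.2 One finite subfamily for all measurements

We use three standard facts, with independent fair signs $\varepsilon_h$.

* For a bounded set $\mathcal X\subset\mathbb R^H$ and a 1-Lipschitz function $\varphi$, one has $\mathbb E\sup_{\mathcal X}\sum_h\varepsilon_h\varphi(x_h)\le\mathbb E\sup_{\mathcal X}\sum_h\varepsilon_hx_h$. This is the one-sided contraction principle [8, §4.5].
* For fixed Hermitian $d\times d$ matrices, $\mathbb E\lambda_{\max}(\sum_h\varepsilon_hX_h)\le(2\|\sum_hX_h^2\|\log d)^{1/2}$ [14, Theorem 4.6.1].
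* For independent random matrices with $0\le X_h\le B\mathbb 1$, one has $\mathbb E\|\sum_hX_h\|\le(e-1)\|\sum_h\mathbb EX_h\|+B\log d$ [14, Theorem 5.1.1].

Set
$$B=\exp\{r\theta^2/2+\sqrt r\,\theta z+2\},\qquad\beta=\begin{cases}1,&r=1,\\B,&r\ge2,\end{cases}\qquad H=\lceil\beta B\zeta^{-2}\log d\rceil.$$
By (16) and (17),
$$H\le10\,t^{10}\beta Be^{2z^2}.\tag{18}$$

**Lemma 6.2.** *There are points $u^1,\dots,u^H$ such that every POVM on $r$ copies satisfies*
$$\frac1H\sum_{h=1}^H\int|\omega_y(L_{u^h})-1|\,d\mu\le9\zeta.$$

*Proof.* Let $\Sigma_u$ be the sum of the $rk$ commuting signs in $L_u$. Then
$$\log L_u=\Sigma_u\operatorname{artanh}\epsilon+\tfrac{rk}2\log(1-\epsilon^2).$$
Truncate by setting $\widetilde L_u=L_u\mathbf 1\{\Sigma_u\le rk\epsilon+z\sqrt{rk}\}$. Hoeffding's inequality under $\varrho_u^{\otimes r}$ gives
$$0\le\widetilde L_u\le L_u,\qquad\tau(L_u-\widetilde L_u)\le\zeta.\tag{19}$$
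We have $\operatorname{artanh}s\le s/(1-\epsilon^2)$ on $[0,\epsilon]$, and
$$\epsilon\operatorname{artanh}\epsilon+\tfrac12\log(1-\epsilon^2)=\int_0^\epsilon\operatorname{artanh}s\,ds.$$
On the retained subspace, therefore,
$$\log L_u\le\frac{r\theta^2/2+\sqrt r\,\theta z}{1-t^{-2}}\le\log B,$$
where the last step uses that the numerator is at most $3t^2/2$. So $\widetilde L_u\le B\mathbb 1$. Also $\mathbb E\widetilde L_u\le\beta\mathbb 1$, because $\bar L=\mathbb 1$ when $r=1$.

Draw the $u^h$ independently and uniformly, and write $X_h=\widetilde L_{u^h}$. Let
$$\Delta=\sup_\omega\Big\{\frac1H\sum_h|\omega(X_h)-1|-\mathbb E_u|\omega(\widetilde L_u)-1|\Big\},$$
with the supremum over all density matrices. Symmetrization, contraction and the two matrix inequalities, with $X_h^2\le BX_h$, give
$$\mathbb E\Delta\le\frac2H\,\mathbb E\lambda_{\max}\Big(\sum_h\varepsilon_hX_h\Big)\le\frac2H\sqrt{2B\log d\,(2\beta H+B\log d)}\le2\sqrt6\,\zeta.$$
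Fix a realization with $\Delta\le5\zeta$. For any POVM, replacing the $L_{u^h}$ by their truncations costs at most $\zeta$, by (19). Replacing the empirical average by $\mathbb E_u$ costs at most $5\zeta$, and undoing the truncation costs at most $\zeta$. Lemma 6.1 bounds what remains by $2\zeta$. □

Consider an adaptive $r$-block protocol on $N$ copies. It has at most $N$ rounds, and each round can be regarded as a POVM on $r$ copies. Let $\mathsf P_0$ and $\mathsf P_h$ be its transcript laws under $\varrho_0$ and $\varrho_{u^h}$.

Interpolate between them by supplying $\varrho_0$ in the first $i$ rounds and $\varrho_{u^h}$ afterwards. Two consecutive laws differ in total variation by at most the expected one-round distance, with the history drawn from $\mathsf P_0$. That history does not depend on $h$. Lemma 6.2 therefore applies to the POVM chosen after each history, and
$$\mathrm{TV}\Big(\mathsf P_0,\frac1H\sum_h\mathsf P_h\Big)\le5N\zeta.\tag{20}$$

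### 6.3 The rare event

On one copy, let $\Pi_h$ project onto $\sum_jP_j(u_j^h)\ge t^3$. Hoeffding's inequality gives
$$\operatorname{Tr}\varrho_0\Pi_h\le e^{-t^2/2}.$$

The value $t^3$ has the parity of $k$, so the sum can equal it. By the standard lower bound for a binomial type, its probability under $\varrho_{u^h}$ is at least $e^{-k\psi(1/t)}/(k+1)$. Here $\psi(s)$ is the relative entropy of a sign of mean $s$ from one of mean $\epsilon$. We have $\psi(\epsilon)=\psi'(\epsilon)=0$ and $\psi''(s)=1/(1-s^2)$, so
$$k\psi(1/t)\le\frac{(t-\theta)^2}{2(1-t^{-2})}\le\frac{(t-\theta)^2}2+1.$$
Consequently
$$\tfrac12\operatorname{Tr}\varrho_{u^h}\Pi_h\ge f_1:=\frac{e^{-(t-\theta)^2/2}}{6t^4}.$$

Put $f=\max\{p,He^{-t^2/2}\}$, and suppose that $f_1>2f$. In particular $f<1$. Define
$$G=\sum_h\Pi_h,\qquad A=f\mathbb 1+(1-f)\,G(\mathbb 1+G)^{-1}.$$
This operator is even and satisfies $p\mathbb 1\le A\le\mathbb 1$. Since $A\le f\mathbb 1+G$, we have $F(\varrho_0)\le2f$. Operator monotonicity of $s/(1+s)$ gives $A\ge G(\mathbb 1+G)^{-1}\ge\Pi_h/2$. Hence $F(\varrho_{u^h})\ge f_1$ for every $h$.

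Clip a decision $Y$ to $[2f,f_1]$ and call the result $Y'$. The loss of $Y$ is at least $(Y'/(2f)-1)^2$ under $\varrho_0$, and at least $(Y'/f_1-1)^2$ under every $\varrho_{u^h}$. If $(1-1/t)/2\ge a$, then (14) and (20) give
$$R_r(N,p,a)\ge\Big(\frac{f_1-2f}{f_1+2f}\Big)^2(1-5N\zeta).\tag{21}$$

### 6.4 The two exponents

It remains to choose parameters with $f_1/f\to\infty$ and $N\zeta\to0$. In both choices below $t\to\infty$, and (16) and the floor condition hold for all small $p$.

*Single copies.* Put $\eta=\delta/4$ and
$$t=\lceil(1+3/\eta)\sqrt{2D}\,\rceil,\qquad\theta=t-(1-\eta)\sqrt{2D},\qquad z=(1-2\eta)\sqrt{2D}.$$
Here $\beta=1$ and $\theta\ge(3/\eta)\sqrt{2D}$. By (18),
$$\frac{t^2}2-\log H\ge\theta(t-\theta-z)-2z^2-O(\log D)\ge6D-4D-O(\log D).$$
So $f=p$ eventually, and
$$\log(f_1/f)=(2\eta-\eta^2)D-O(\log D)\to\infty,\qquad N\zeta\le p^{4\eta^2}\to0.$$
This proves the limit in (i). For the converse, measure $\{A,\mathbb 1-A\}$ on each copy and report the observed frequency.

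*Blocks.* Put
$$t=\lfloor\sqrt{2D}\rfloor,\qquad\theta=\frac t{6r},\qquad z=\sqrt r\,\theta.$$
Then $z^2/2=(1+o(1))D/(36r)$, which grows faster than $\log D$. Since $e^{-t^2/2}\ge p$, we have $f=He^{-t^2/2}$. From (18) and $\beta\le B$, $\log H\le5z^2+O(\log D)$. Using $t\theta=6z^2$ and $\theta\le z$,
$$\log(f_1/f)\ge t\theta-\frac{\theta^2}2-5z^2-O(\log D)\ge\frac{z^2}2-O(\log D)\to\infty.$$
Finally $N\zeta\le\exp\{D/(40r)-z^2/2\}\to0$, which proves (ii).

In both cases (17) gives $m\le p^{-2}$ for small $p$. This completes the proof of Theorem 2.3.

## 7 Interpretation

At a fixed occupation floor, the worst-case collective cost of a fermionic event is proportional to the logarithm of its rarity, whatever the number of modes. The bound applies, for example, to tails of counting statistics and to overlaps with non-Gaussian states. For $n$-body observables the cost is linear in $n$, whereas the bosonic factorial moments of [12] cost order $n^2$.

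In [12], separate measurements attain the collective order at every degree above one. For general fermionic events the two budgets are $\log(1/p)$ and $p^{-1+o(1)}$. Averaging $T_A$ over independent blocks of size $O_a(\log(1/p))$ retains the collective order. Theorem 2.3 shows that this block size is optimal for a polylogarithmic budget, up to a factor $\log\log(1/p)$.

We have not determined the exact risk when $N$ is comparable to $\kappa$, or the optimal exponent for blocks of two or more copies. The hard events are obtained by random choice. We also make no claim that $T_A$ can be measured by a small circuit.
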